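\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\idot}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\err}{\mathrm{err}_{\mathrm{FGSM}}}
\newcommand{\acc}{\mathrm{acc}_{\mathrm{rob}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}

\title{Adversarial Noises Are Provable Shortcuts:\\ One-Step Adversarial Training Learns Arbitrary Labels}
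\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step adversarial noises of a nearly random network are linearly separable. This led \citet{zhang2022} to suggest that adversarial training may fit the noises in place of the data. We prove that it does, with no assumption on the labels. We take inputs on a manifold of dimension at least five, padded with blank coordinates to dimension $d$, and train a wide two-layer ReLU network by SGD on examples produced by the fast gradient sign method (FGSM). For every bounded input density, every conditional law of the labels and every $\ell_\infty$ radius $\epsilon/\sqrt d$, the error on FGSM examples of \emph{fresh test points}, averaged over the iterates, tends to zero as $d$ and then the training time grow. This includes labels that are fair coin flips. Consequently, any positive rate of random label flips drives the robust accuracy to zero. The same holds at every depth in the neural tangent kernel model. The proof shows that training cancels the linear signal in the noises but cannot cancel a quartic one, which comes from the roughness of the initial ReLU gradient.
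\end{abstract}

\section{Introduction}

The simplest form of adversarial training replaces each training input by the output of the \emph{fast gradient sign method} (FGSM) \citep{goodfellow2015},
\begin{equation}
x^{adv}=x+\text{radius}\cdot\sgn\big(\nabla_x\ell(x,y;\theta)\big),
\end{equation}
and takes a gradient step on the result. It is known to fail in a peculiar way. The trained network can be more accurate under the attack than without it, which is called \emph{label leaking} \citep{kurakin2017}. Its accuracy under stronger attacks can fall to zero, which is called \emph{catastrophic overfitting} \citep{wong2020}.

\citet{zhang2022} found a possible cause. For a two-layer network at or near its random initialization, they proved that the gradient noises of a whole dataset are linearly separable by their labels. They closed with the suggestion that such noises are a shortcut, which adversarial training fits instead of the true features.

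Their theorems concern the noises of a fixed network. In adversarial training the noises are regenerated at each step by the network that is learning from them. They point against the gradient of that network, so learning a linear classifier for them cancels the gradient that made them separable. The shortcut might therefore vanish as soon as it is used. We ask
\begin{center}
\emph{``Does a network learn to read its own adversarial noises, and for which tasks?''}
\end{center}

For low-dimensional data on a large blank background, we prove that the answer does not depend on the task. FGSM training drives the FGSM test error to zero whatever the labels are, and however small the perturbation is relative to the input. For noisy labels this is below the Bayes error. It is possible only because the network reads the label from the noise.

The reason is a mismatch of regularity. The input gradient of a random ReLU network is a rough function of the input, much like a Brownian path. The updates are made at adversarial points, which lie off the data manifold, so their effect on the manifold is analytic. Training thus cancels the smooth part of the gradient and leaves the rough part. The rough part marks each noise with a pattern that depends on the input, multiplied by the label. One polynomial of degree four detects this pattern throughout training. A perceptron argument then bounds the fraction of mistakes.

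Our contributions are the following.
\begin{itemize}
\item We prove that FGSM training of a wide two-layer ReLU network attains vanishing FGSM test error for arbitrary labels (Theorem~\ref{thm:main}). We prove the same at every depth in the neural tangent kernel (NTK) model (Theorem~\ref{thm:deep}).
\item We deduce that under any positive level of label noise, the network returns whichever label the attack was crafted for, and its robust accuracy vanishes (Corollary~\ref{cor:noise}).
\item We identify the shortcut. Training erases the linear signal in the noises (Proposition~\ref{prop:linear}), while a quartic signal survives however the updates are weighted (Lemma~\ref{lem:quartic}).
\end{itemize}

\subsection{Related work}

The failure of one-step training has been attributed to gradient masking \citep{tramer2018}, loss of local linearity \citep{andriushchenko2020}, distorted decision boundaries \citep{kim2021} and particular non-robust features of the data \citep{ortiz2023}. Closest to our conclusion is the experiment of \citet{he2023}. They found that an overfitted network predicts even a random label from the FGSM example crafted for it, and named this \emph{self-fitting}. \citet{zhao2026} interpret such noises as backdoor triggers. These works rest on experiments and on analyses of particular configurations. We know of no published proof that training from random initialization reaches this state for a general class of distributions.

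Guarantees for adversarial training near initialization compare the learned network with the best \emph{robust} predictor \citep{gao2019,yizhang2020}. In particular, \citet{li2023} obtain near-optimal robust test error on general noisy distributions, given an exact attack and suitable scaling. Such a comparison cannot give an error below the Bayes error, so our result needs a different argument. \citet{fu2024} use the NTK to study robust overfitting, which is a different phenomenon.

A single gradient step fools random and lazily trained networks \citep{bubeck2021,bartlett2021,wang2022}. \citet{melamed2023} show that standard training leaves large gradients orthogonal to a data subspace, because the corresponding weights never move. In adversarial training the network does change in those directions, which is our main difficulty. The Brownian behavior of shallow ReLU gradients was noted by \citet{balduzzi2017}. We also use the perceptron bound of \citet{novikoff1962}, and we bound the error by the derivative of the logistic loss as in \citet{ji2020}.

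\section{Problem Setup and Notations}\label{sec:setup}

\textbf{Data.} Let $\gM$ be a compact smooth submanifold, without boundary, of the unit sphere of $\sR^k$. We assume that its dimension $p$ is at least $5$, and write $\mu$ for its normalized volume. We fix a distribution of $(x,y)\in\gM\times\{\pm1\}$ under which $x$ has density at most $\Lambda$ with respect to $\mu$. The law of $y$ given $x$ is arbitrary. We identify $x$ with $(x,0)\in\sR^d$ and call the last $D=d-k$ coordinates the \emph{background}.

\textbf{Attack.} Fix any $\epsilon>0$. For a predictor $f$ and the logistic loss, the FGSM example is
\begin{equation}\label{eq:fgsm}
x^{adv}_f(x,y)=x-\frac{\epsilon}{\sqrt d}\,y\,\sgn\nabla f(x),\qquad \sgn 0:=1.
\end{equation}
All $d$ coordinates are attacked. The noise has Euclidean norm $\epsilon$, while $\norm{x}=1$.

\begin{definition}[FGSM error and robust accuracy]
For a fresh sample $(x,y)$, we set
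\[
\err(f)=\sP\big\{yf(x_f^{adv}(x,y))\le0\big\},\qquad
\acc(f)=\sP\big\{yf(x')>0\text{ whenever }\norm{x'-x}_\infty\le\epsilon/\sqrt d\big\}.
\]
\end{definition}

\textbf{Network and training.} We use $f(z)=a^\top\phi(Wz)$, where $\phi$ is the ReLU, $\phi'(0)=0$, $W\in\sR^{m\times d}$ and $a\in\sR^m$. The entries of $W_1$ and $a_1$ are independent, with laws $\gN(0,1)$ and $\gN(0,1/m)$ respectively. At step $t=1,\dots,T$ we draw a fresh sample $(x_t,y_t)$, form $z_t=x^{adv}_{f_t}(x_t,y_t)$, and update
\begin{equation}\label{eq:sgd}
a_{t+1}=a_t+\lambda\alpha_ty_t\,\phi(W_tz_t),\qquad
W_{t+1}=W_t+d\lambda\,\alpha_ty_t\big(a_t\odot\phi'(W_tz_t)\big)z_t^\top ,
\end{equation}
with the logistic weights $\alpha_t=1/(1+e^{y_tf_t(z_t)})$. \citet{zhang2022} use inputs of norm $\sqrt d$ and first-layer variance $1/d$. In those units, \eqref{eq:sgd} is plain SGD with one learning rate $\lambda$ for both layers, and the attack moves each coordinate by $\epsilon$.

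We parametrize the learning rate by a \emph{training time} $\tau\ge3$. The number of steps $T$ and the width $m$ may be any functions of $d$ subject to
\begin{equation}\label{eq:scaling}
\lambda=\frac{\eta\sqrt d}{m},\qquad \eta=\frac{\tau}{T},\qquad \tau^2\le T\le2^d,\qquad m\ge d^4T .
\end{equation}
The choice $T\approx\tau\sqrt d$ gives the usual rate $\lambda\approx1/m$, and larger $T$ gives smaller rates. The choice $T\approx\tau^2$ uses a number of samples independent of $d$.

\textbf{Notations.} Positive constants $c,C$ depend only on $\gM,k,\Lambda,\epsilon$, and in Section~\ref{sec:deep} on the depth. They never depend on the law of the labels. We write $o(1)$ for a quantity that tends to zero in probability, uniformly in $t$, as $d\to\infty$ with $\tau$ and the scale $\sigma$ of Lemma~\ref{lem:quartic} fixed. We write $\avg_t=\frac1T\sum_{t\le T}$ and $\avg_i=\frac1D\sum_{i>k}$. Vectors and tensors carry the Euclidean norm, $\norm{\cdot}_2$ is the spectral norm, and $\norm{\cdot}_K$ is the norm of the reproducing kernel Hilbert space of a kernel $K$. Finally,
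\[
s_{t,i}=\sgn\partial_if_t(x_t),\qquad u_t=D^{-1/2}(s_{t,i})_{i>k},\qquad\bar\alpha=\avg_t\alpha_t .
\]
Thus $u_t$ is a unit vector, and $z_t=(x_t,-\epsilon y_tu_t)+o(1)$ in Euclidean norm.

\section{Provable Shortcut Learning in Adversarial Training}

We first treat the two-layer network. We then pass to arbitrary depth in the NTK model.

\subsection{Shortcut Learning in Two-Layer Networks}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, for every $\epsilon>0$, every law of the labels and every $\tau\ge3$,
\[
\limsup_{d\to\infty}\ \E\Big[\frac1T\sum_{t=1}^T\err(f_t)\Big]\le C\tau^{-1/50}.
\]
\end{theorem}

The expectation is over the initialization and the training samples. For large $\tau$ and $d$, Markov's inequality shows that most runs have small FGSM test error at most iterates.

The proof rests on three lemmas. The first describes training by kernels. Let
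\begin{equation}\label{eq:arccos}
g(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},\qquad g'(r)=\frac12+\frac{\arcsin r}{\pi}
\end{equation}
be the arc-cosine functions of \citet{cho2009}, and put $\kappa=g/2$ and $\Gamma=g'/2$. Outside the proof of Lemma~\ref{lem:kernel}, we use only the following properties, which follow from \eqref{eq:arccos} and the series of $\arcsin$.
\begin{itemize}
\item[(P)] The Taylor coefficients $\kappa_j,\Gamma_j$ are nonnegative and summable. Moreover $\kappa_1,\kappa_4>0$, $\Gamma_j\ge cj^{-3/2}$ for odd $j$, and $\Gamma(1)-\Gamma(x\cdot x')\le C\norm{x-x'}$ for unit vectors $x,x'$.
\end{itemize}
Define a kernel on $\sR^d\setminus\{0\}$, a kernel on $\gM$, and the corresponding sums of updates:
\begin{align*}
K(z,z')&=\norm z\norm{z'}\,\kappa\Big(\frac{z\cdot z'}{\norm z\norm{z'}}\Big),&
\Delta_t&=\eta\sum_{r<t}\alpha_ry_rK(\cdot,z_r),\\
A(x,x')&=\epsilon\,\kappa'\Big(\frac{x\cdot x'}{\sqrt{1+\epsilon^2}}\Big),&
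S_{t,i}&=-\eta\sum_{r<t}\alpha_rs_{r,i}A(\cdot,x_r).
\end{align*}
Both kernels are positive semidefinite. By (P), $A(x,x')=\sum_jA_j(x\cdot x')^j$ with $A_0>0$ and $0\le A_j\le Ce^{-cj}$. This exponential decay, against the polynomial decay of $\Gamma_j$, is the mismatch described in the introduction. We write $\bar A=A(x,x)$, which does not depend on $x$.

\begin{lemma}\label{lem:kernel}
Run \eqref{eq:sgd} with arbitrary random weights $\alpha_t\in[0,1]$. On an enlarged probability space there are i.i.d.\ continuous centered Gaussian fields $(G_i)_{i>k}$ on $\gM$, with covariance $\Gamma(x\cdot x')$, such that
\begin{align}
\max_t\big|f_t(z_t)/\sqrt d-\Delta_t(z_t)\big|&\le C+o(1),\label{eq:value}\\
\avg_t\avg_i\big|\partial_if_t(x_t)-G_i(x_t)-S_{t,i}(x_t)\big|&=o(1).\label{eq:gradient}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:kernel}. The other two lemmas bound the tensor
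\[
Q=\avg_t\ \alpha_t\,x_t\otimes u_t\otimes u_t\otimes u_t
\]
from above and from below. This tensor measures the weighted correlation between the labels and quartic functions of the adversarial examples. Note that $\norm Q\le1$.

\begin{lemma}\label{lem:perceptron}
For the logistic weights, $\norm Q\le C\tau^{-1/2}+o(1)$.
\end{lemma}

\begin{proof}
Since $v/(1+e^v)\le1$ for all $v$, we have $\alpha_ty_tf_t(z_t)\le1$. Hence \eqref{eq:value} gives
\[
\norm{\Delta_{t+1}}_K^2-\norm{\Delta_t}_K^2=2\eta\alpha_ty_t\Delta_t(z_t)+\eta^2\alpha_t^2K(z_t,z_t)\le\eta\,(C+o(1)).
\]
We sum over $t$. The power series of $\kappa$ writes $K$ as a sum of positive semidefinite kernels, and keeping only the quartic one yields
\[
\kappa_4\tau^2\norm{\avg_t\alpha_ty_t\,z_t^{\otimes4}/\norm{z_t}^3}^2\le\norm{\Delta_{T+1}}_K^2\le C\tau+o(1).
\]
Consider the entries of this tensor whose first index is at most $k$ and whose other indices exceed $k$. Since $y_t^4=1$, they form the tensor $-\epsilon^3(1+\epsilon^2)^{-3/2}Q+o(1)$.
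\end{proof}

The next lemma is the main step. It says that $Q$ can be small only if the weights are small on average.

\begin{lemma}\label{lem:quartic}
There is a constant $\sigma_0>0$ such that, for $\tau^{-1/(6p)}\le\sigma\le\sigma_0$ and arbitrary random weights $\alpha_t\in[0,1]$,
\[
\limsup_{d\to\infty}\ \E\big(\bar\alpha-C\sigma^{-p-3}\norm Q\big)_+\le C\sigma^{3(p-4)/4}\log^k\tau .
\]
\end{lemma}

We outline the argument here and give the full proof in Appendix~\ref{app:quartic}.

\begin{proof}[Proof Outline]
We split from each $G_i$ an independent fine component of amplitude $\sigma$ and correlation length about $\sigma^2$. By \eqref{eq:gradient}, $S_{t,i}$ approximately performs online gradient descent on the convex losses $S\mapsto\alpha_t|G_i(x_t)+S(x_t)|$. We use this convexity twice.

First, convexity makes the trajectory stable under changes of $G_i$. Since the trajectory is also odd in $G_i$, a Gaussian Poincar\'e inequality forces a fraction $c\sigma$ of the gradient coordinates to lie within about $\sigma$ of zero. In those coordinates the fine component affects the sign.

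Second, $S_{t,i}$ lies in a class of metric entropy $O(\log^{k+1}\tau)$, whereas the fine component has about $\sigma^{-2p}$ degrees of freedom. The losses therefore barely depend on the realization of the fine component, and by convexity the learned correction cannot adapt to it.

It follows that $u_t$ has correlation at least $c\sigma$, on average, with the fine component at $x_t$, and little with the rest of it. We cube these correlations and integrate them over $\gM$ against a linear function of $x_t$. This gives one quartic form whose weighted average is at least $c\sigma^{2p+3}\bar\alpha$, up to errors, and whose norm is at most $C\sigma^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample $(x_t,y_t)$ is independent of $f_t$, and $\alpha_t\ge1/2$ whenever $y_tf_t(z_t)\le0$. Hence $\E\avg_t\err(f_t)\le2\E\bar\alpha$. Take $\sigma=\tau^{-1/(6p)}$. We may assume $\sigma\le\sigma_0$, since otherwise $\tau$ is bounded and the claim follows by enlarging $C$. Lemmas~\ref{lem:perceptron} and~\ref{lem:quartic} give
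\[
\limsup_{d\to\infty}\E\bar\alpha\le C\tau^{\frac{p+3}{6p}-\frac12}+C\tau^{-\frac{p-4}{8p}}\log^k\tau
\le C\tau^{-1/6}+C\tau^{-1/40}\log^k\tau ,
\]
where we used $p\ge5$. This is at most $C\tau^{-1/50}$.
\end{proof}

When the labels are noisy, the theorem tells us what the network has learned. Say that $f$ \emph{echoes} at $x$ if $y'f(x_f^{adv}(x,y'))>0$ for both $y'=1$ and $y'=-1$. At such a point the prediction on an FGSM example is the label handed to the attack, whatever the true label is.

\begin{corollary}\label{cor:noise}
Suppose $\delta\le\sP\{y=1\mid x\}\le1-\delta$ almost surely, for some $\delta>0$. Then
\[
\limsup_{d\to\infty}\E\avg_t\acc(f_t)\le\limsup_{d\to\infty}\E\avg_t\sP_x\{f_t\text{ does not echo at }x\}\le\frac C\delta\,\tau^{-1/50}.
\]
\end{corollary}

\begin{proof}
If $f$ does not echo at $x$, its conditional FGSM error at $x$ is at least $\delta$. Theorem~\ref{thm:main} then gives the second inequality. If $f$ echoes at $x$, then $x_f^{adv}(x,-y)$ is an admissible perturbation of $x$ that is classified as $-y$. This gives the first.
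\end{proof}

\begin{remark}
Let $x$ be uniform on the unit sphere of $\sR^6$, and let $y$ be the sign of its first coordinate, flipped with probability $1\%$. A network with two neurons has robust accuracy tending to $99\%$, which is also the best possible clean accuracy. FGSM training instead approaches FGSM accuracy $100\%$ and robust accuracy $0$, for every $\epsilon>0$. Reversing the FGSM noise defeats it.
\end{remark}

We next explain why the proof cannot use the linear classifier of \citet{zhang2022}, or any other linear classifier with a fixed margin on the noises.

\begin{proposition}\label{prop:linear}
For arbitrary random weights $\alpha_t\in[0,1]$, we have $\norm{\avg_t\alpha_tu_t}\le C\tau^{-1/2}+o(1)$.
\end{proposition}

\begin{proof}
Since $s_{t,i}\,\partial_if_t(x_t)\ge0$,
\[
\norm{S_{t+1,i}}_A^2-\norm{S_{t,i}}_A^2=-2\eta\alpha_ts_{t,i}S_{t,i}(x_t)+\eta^2\alpha_t^2\bar A
\le2\eta\,|\partial_if_t(x_t)-S_{t,i}(x_t)|+\eta^2\bar A .
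\]
By the law of large numbers, $\avg_i\sup_{\gM}|G_i|\le C+o(1)$. Summing over $t$ and using \eqref{eq:gradient} gives $\avg_i\norm{S_{T+1,i}}_A^2\le C\tau+o(1)$. The constant term of $A$ shows that the left side is at least $A_0\tau^2\norm{\avg_t\alpha_tu_t}^2$.
\end{proof}

For comparison take $\alpha_t\equiv1$, so that training never slows down, and let $\tau$ be large. Every unit linear classifier then has average margin $O(\tau^{-1/2})$ on the noises. In contrast, Lemma~\ref{lem:quartic} with $\sigma=\log^{-2k}\tau$ gives $\liminf_d\E\norm Q\ge\log^{-C}\tau$.

\subsection{Shortcut Learning at Any Depth in NTK Regime}\label{sec:deep}

We now consider the NTK model of a ReLU network with $L\ge1$ hidden layers, all of them trained \citep{jacot2018,lee2019,bietti2019}. Set
\[
\Sigma_0(r)=\Theta_0(r)=r,\qquad\Sigma_l=g(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\,g'(\Sigma_{l-1}).
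\]
The initial predictor $f_1$ is the centered Gaussian field with covariance $\norm z\norm{z'}\Sigma_L(\cos\angle(z,z'))$. This covariance is $C^2$ away from the origin, and $\nabla f_1$ denotes the mean-square gradient. With $K$ built from $\kappa=\Theta_L$, training reads
\begin{equation}\label{eq:ntk}
f_{t+1}=f_t+\eta\sqrt d\,\alpha_ty_tK(\cdot,z_t),
\end{equation}
where $z_t$, $\alpha_t$, $\eta$ and $T$ are as before.

\begin{theorem}\label{thm:deep}
For every $L\ge1$, Theorem~\ref{thm:main} and Corollary~\ref{cor:noise} hold for the model \eqref{eq:ntk}.
\end{theorem}

\begin{proof}
It suffices to verify (P) and Lemma~\ref{lem:kernel} with $\kappa=\Theta_L$ and $\Gamma=\Sigma_L'$.

The coefficients of $g$ and $g'$ are nonnegative and $g(1)=g'(1)=1$. So the coefficients of $\Theta_L$ and $\Sigma_L'$ are nonnegative and summable. The linear coefficient of $g$ is $1/2$, so $\Theta_L\ge\Sigma_L\ge2^{1-L}g$ coefficient by coefficient. This gives the lower bounds in (P). Since $g(r)\ge r$ and $g'$ is increasing, $\Gamma(\cos\vartheta)=\prod_{l<L}g'(\Sigma_l(\cos\vartheta))\ge(1-\vartheta/\pi)^L$. This gives the last part of (P).

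Next, $f_t-\sqrt d\,\Delta_t=f_1$. Given the data, all $z_t$ lie in
\begin{equation}\label{eq:candidates}
\mathcal Z=\{x_t+\epsilon s/\sqrt d:\ t\le T,\ s\in\{\pm1\}^d\},\qquad|\mathcal Z|\le4^d .
\end{equation}
On this set $f_1$ has variance at most $(1+\epsilon)^2$, so a union bound gives \eqref{eq:value}.

Finally, for $x,x'\in\gM$ and $i,j>k$, differentiating the kernels gives
\[
\E\,\partial_if_1(x)\,\partial_jf_1(x')=\mathbf 1_{i=j}\,\Gamma(x\cdot x'),\qquad
\partial_iK(x,z_r)=\kappa'(\cos\angle(x,z_r))\,z_{r,i}.
\]
Here $z_{r,i}=-\epsilon y_rs_{r,i}/\sqrt d$ and $\cos\angle(x,z_r)=x\cdot x_r/\sqrt{1+\epsilon^2}+o(1)$. As $\kappa'$ is continuous on $(-1,1)$, we obtain \eqref{eq:gradient} with $G_i=\partial_if_1$. These fields have continuous versions by (P) and Kolmogorov's criterion.
\end{proof}

\section{Discussion and Conclusion}

We have shown that one-step adversarial training learns its own noises, as \citet{zhang2022} suggested, although the signal that survives training is quartic. In our setting FGSM test accuracy says nothing about the task, since it tends to $100\%$ for all tasks. Shrinking $\epsilon$ changes the constants but not the outcome.

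The result has limits. The background must be blank and large, and we do not quantify how large $d$ must be. The guarantee is for the average iterate, so it does not describe the sudden onset seen in experiments. The networks are in the lazy regime, and Theorem~\ref{thm:deep} concerns the kernel model rather than finite deep networks. We have not optimized the exponent $1/50$ or the condition $p\ge5$.

The proof needs a rough gradient that is evaluated exactly on the data. A smooth activation removes the first ingredient, and a random start \citep{wong2020} removes the second. Whether either change provably prevents the leak remains open.

\appendix

\section{Proof of Lemma~\ref{lem:quartic}}\label{app:quartic}

Throughout, $\sigma_0$ is a sufficiently small constant and $\tau^{-1/(6p)}\le\sigma\le\sigma_0$.

\subsection{The Fine Component of the Initial Gradient}

Let $J=\lfloor c_0\sigma^{-4}\rfloor$, and define
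\[
\rho(r)=\frac1J\sum_{j=J}^{2J-1}r^{2j+1},\qquad
\Phi(x)=J^{-1/2}\bigoplus_{j=J}^{2J-1}x^{\otimes(2j+1)}\in\sR^N\quad(x\in\gM\subset\sR^k).
\]
Then $\norm{\Phi(x)}=1$ and $\idot{\Phi(x),\Phi(x')}=\rho(x\cdot x')$, and $N$ does not depend on $d$. By (P), if the constant $c_0$ is small then $\sigma^2/J\le\Gamma_j$ for all odd $j\le4J$. So $\Gamma-\sigma^2\rho$ has nonnegative coefficients and defines a covariance. After enlarging the probability space, we may write
\[
G_i(x)=G_i^\circ(x)+\sigma\idot{\gamma_i,\Phi(x)} .
\]
Here the pairs $(G_i^\circ,\gamma_i)$ are i.i.d., $\gamma_i\sim\gN(0,I_N)$, and $G_i^\circ$ is a continuous centered Gaussian field that is independent of $\gamma_i$ and has variance at most $\Gamma(1)$.

Every ball of radius $r$ has $\mu$-measure at most $Cr^p$. The measure is at least $cr^p$ if the center is in $\gM$ and $r\le1$. Since $|x\cdot v|=1-\frac12\min_\pm\norm{x\pm v}^2$, it follows that
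\[
cj^{-p/2}\le\int|x\cdot v|^j\,d\mu(v)\le Cj^{-p/2}\qquad(x\in\gM,\ j\ge1).
\]
Moreover $\rho(r)$ has the sign of $r$, and $|r|^{4J}\le|\rho(r)|\le|r|^{2J}$. Hence, for $x\in\gM$,
\begin{equation}\label{eq:moments}
c\sigma^{2p}\le\int(x\cdot v)\,\rho(x\cdot v)^3\,d\mu(v)\le C\sigma^{2p},\qquad
\norm{\int\Phi\Phi^\top d\mu}_2\le C\sigma^{2p}.
\end{equation}
The last bound is Schur's test for the integral operator with kernel $\rho(x\cdot v)$, which has the same nonzero eigenvalues as $\int\Phi\Phi^\top d\mu$.

\subsection{A Reference Process}

Let $n=\lceil\tau\sigma^{-2p}\rceil$ and $h=\tau/n\le\sigma^{2p}$. Since $T\ge\tau^2$, we have $T/n\ge\sigma^{-4p}/2\ge1$. Split $\{1,\dots,T\}$ into consecutive nonempty blocks $I_1,\dots,I_n$ of size at most $2T/n$, and put
\begin{equation}\label{eq:nu}
\nu_b=\frac nT\sum_{t\in I_b}\alpha_t\delta_{x_t},\qquad
\chi_b=\Big\lVert\frac nT\sum_{t\in I_b}\Phi(x_t)\Phi(x_t)^\top\Big\rVert_2 .
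\end{equation}
Each $\nu_b$ has mass at most $2$. The mean of the matrix defining $\chi_b$ has spectral norm at most $C\sigma^{2p}$, by \eqref{eq:moments} and the density bound. Its expected squared Frobenius distance from the mean is at most $2n/T\le4\sigma^{4p}$. Therefore
\begin{equation}\label{eq:chi}
\E\chi_b\le C\sigma^{2p}.
\end{equation}

For $\xi\sim\gN(0,1)$, let $H(v)=\E|v+\sigma\xi|$ and $\psi(v)=H'(v)=\E\sgn(v+\sigma\xi)$. Then $H$ is convex, $\psi$ is odd, and
\begin{equation}\label{eq:psi}
\psi'(v)=\sqrt{2/\pi}\;\sigma^{-1}e^{-v^2/(2\sigma^2)}\le\frac1\sigma,\qquad
1-|\psi(v)|\le e^{-v^2/(2\sigma^2)}\le2\sigma\psi'(v).
\end{equation}

Let $\nu=(\nu_1,\dots,\nu_n)$ be, for the moment, any deterministic nonnegative measures on $\gM$ of mass at most $2$. For a generic pair $(G^\circ,\gamma)$, with $G=G^\circ+\sigma\idot{\gamma,\Phi}$, define functions on $\gM$ by $S_1^\circ=0$ and
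\begin{equation}\label{eq:reference}
R_b=G^\circ+S_b^\circ,\qquad
S_{b+1}^\circ=S_b^\circ-h\int\psi(R_b(x))A(\cdot,x)\,d\nu_b(x),\qquad
\tilde R_b=G+S_b^\circ .
\end{equation}
This is the training recursion with the fine component averaged out, so $R_b$ is independent of $\gamma$. We write $\E_0$ for expectation over the generic pair with $\nu$ held fixed, and set $\theta_b(x)=\sigma\,\E_0\psi'(R_b(x))$. Given $G^\circ$, we have $\tilde R_b(x)\sim\gN(R_b(x),\sigma^2)$. Together with $\E[\xi\sgn(v+\sigma\xi)]=\sigma\psi'(v)$, this gives
\begin{equation}\label{eq:means}
\E_0\mathbf 1\{|\tilde R_b(x)|\le w\}\le w/\sigma,\qquad
\E_0\big[\gamma\sgn\tilde R_b(x)\big]=\theta_b(x)\Phi(x).
\end{equation}

Let $\gS$ be the class of functions $\int A(\cdot,x)\,d\omega(x)$, where $\omega$ is a signed measure on $\gM$ of total variation at most $2\tau$. It contains every $S_b^\circ$ and every $S_{t,i}$. Define
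\[
Z_b=\sup_{S\in\gS}\Big|\int\big(|G+S|-H(G^\circ+S)\big)\,d\nu_b\Big|\le2\sigma(\norm\gamma+1).
\]
An extra subscript $i$ means that an object is built from $(G_i^\circ,\gamma_i)$.

The actual measures \eqref{eq:nu} depend on all the fields through the weights. We deal with this by uniform convergence. We claim that, uniformly in $\nu$, $b$, $x\in\gM$ and $w\ge0$,
\begin{equation}\label{eq:ulln}
\begin{gathered}
\avg_i\mathbf 1\{|\tilde R_{b,i}(x)|\le w\}\le w/\sigma+o(1),\qquad \avg_iZ_{b,i}=\E_0Z_b+o(1),\\
\avg_i\gamma_i\sgn\tilde R_{b,i}(x)=\theta_b(x)\Phi(x)+o(1).
\end{gathered}
\end{equation}
Only $w\le\sigma$ matters. With the weak topology on measures, $(\nu,x,w)$ then ranges over a compact metric space that does not depend on $d$. Averages of i.i.d.\ continuous random functions on such a space converge uniformly if the supremum norm is integrable \citep[Corollary~7.10]{ledoux1991}.

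By induction on $b$, $\tilde R_b(x)$ is jointly continuous in $(\nu,x)$. The variable $Z_b$ is continuous in $\nu_b$ because $\gS$ is uniformly bounded and equicontinuous, which proves the claim for $Z_b$. We dominate the indicator by a continuous function of $(\tilde R_b(x),w)$ with values in $[0,1]$ that vanishes for $|\tilde R_b(x)|\ge w+\iota$, use \eqref{eq:means}, and let $\iota\downarrow0$. For the last claim we replace $\sgn$ by its linear interpolation on $[-\iota,\iota]$. By Cauchy--Schwarz and the first claim, this changes both the average and the mean by at most $\sqrt{N\iota/\sigma}+o(1)$. We again let $\iota\downarrow0$.

From now on $\nu$ is given by \eqref{eq:nu}, and $b(t)$ is the block that contains $t$. We abbreviate $\hat\theta_t=\theta_{b(t)}(x_t)$ and $\hat R_{t,i}=\tilde R_{b(t),i}(x_t)$.

\subsection{Many Gradient Coordinates Stay Near Zero}

\begin{lemma}\label{lem:nogap}
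We have $\avg_t\alpha_t\hat\theta_t\ge c\sigma\bar\alpha$.
\end{lemma}

\begin{proof}
We use the inequality of Maurey and Pisier \citep[Theorem~2.2]{pisier1986}. If $V,V'$ are independent copies of a centered Gaussian vector and $F$ is smooth and Lipschitz, then
\[
\E|F(V)-\E F(V)|\le\frac\pi2\,\E|\idot{\nabla F(V),V'}|.
\]
Hold $\nu$ fixed. Each $\psi(R_b(x_t))$ is a smooth, Lipschitz, odd function of the Gaussian vector $(G^\circ(x_r))_{r\le T}$, so it has mean zero. Let $\dot G$ be an independent copy of $G^\circ$, included in $\E_0$, and let a dot denote the derivative in the direction $\dot G$. With $w_b=\psi'(R_b)$, we get
\begin{equation}\label{eq:pisier}
\E_0|\psi(R_b(x_t))|\le\frac\pi2\,\E_0\big[w_b(x_t)\,|\dot R_b(x_t)|\big].
\end{equation}

Differentiating \eqref{eq:reference} gives $\dot R_b=\dot G+\dot S_b^\circ$ and $\dot S_{b+1}^\circ=\dot S_b^\circ-h\int w_b(x)\dot R_b(x)A(\cdot,x)\,d\nu_b(x)$. By the reproducing property, Cauchy--Schwarz and $\int w_b\,d\nu_b\le2/\sigma$,
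\[
\lVert\dot S_{b+1}^\circ\rVert_A^2-\lVert\dot S_b^\circ\rVert_A^2
\le-2h\int w_b\dot R_b(\dot R_b-\dot G)\,d\nu_b+\frac{2h^2\bar A}{\sigma}\int w_b\dot R_b^2\,d\nu_b .
\]
For small $\sigma_0$ we have $2h\bar A\le\sigma$. Write $\nu[F]=\frac1n\sum_b\int F_b\,d\nu_b$, so that $\nu[1]=\bar\alpha$. The left sides have a nonnegative sum over $b$, since $\dot S^\circ_1=0$. Hence $\nu[w\dot R^2]\le2\nu[w\dot R\dot G]$, and Cauchy--Schwarz gives $\nu[w\dot R^2]\le4\nu[w\dot G^2]$. As $\dot G$ is independent of $w$,
\[
\E_0\,\nu[w|\dot R|]\le\big(\E_0\,\nu[w]\big)^{1/2}\big(\E_0\,\nu[w\dot R^2]\big)^{1/2}\le2\sqrt{\Gamma(1)}\;\E_0\,\nu[w].
\]
Combining this with \eqref{eq:psi} and \eqref{eq:pisier}, we obtain
\[
\bar\alpha\le\E_0\,\nu[|\psi(R)|]+2\sigma\,\E_0\,\nu[w]\le\big(\pi\sqrt{\Gamma(1)}+2\sigma\big)\,\E_0\,\nu[w].
\]
Finally, $\sigma\,\E_0\,\nu[w]=\avg_t\alpha_t\hat\theta_t$.
\end{proof}

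\subsection{The True Signs Follow the Reference Process}

We measure the disagreement at step $t$ by
\[
\mathcal D_t=\avg_i\big(|\hat R_{t,i}|-s_{t,i}\hat R_{t,i}\big)=2\avg_i|\hat R_{t,i}|\,\mathbf 1\{s_{t,i}\ne\sgn\hat R_{t,i}\}.
\]

\begin{lemma}\label{lem:tracking}
We have $\avg_t\alpha_t\mathcal D_t\le X+o(1)$, where $X\ge0$ depends only on $x_1,\dots,x_T$ and satisfies $\E X\le C\sigma^{p+1}\log^{(k+1)/2}\tau$.
\end{lemma}

\begin{proof}
We first bound $\E_0Z_b$. Since $A_j\le Ce^{-cj}$, every $S\in\gS$ is uniformly within $1/(2\tau)$ of a polynomial of degree at most $C\log\tau$ that is bounded by $C\tau$ on $\gM$. These polynomials lie in a space of dimension at most $C\log^k\tau$. By the volume bound, $\gS$ has a $(1/\tau)$-net in the supremum norm whose log-cardinality is at most $C\log^{k+1}\tau$.

Fix $G^\circ$ and a function $S$ in the net. The integral defining $Z_b$ is then a centered function of $\gamma$. Its Lipschitz constant is at most
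\[
\sigma\sup_{\norm v=1}\int|\idot{v,\Phi}|\,d\nu_b\le\sigma\sqrt{2\chi_b}.
\]
Gaussian concentration and the maximal inequality for sub-Gaussian variables give
\begin{equation}\label{eq:Z}
\E_0Z_b\le4/\tau+C\sigma\sqrt{\chi_b}\,\log^{(k+1)/2}\tau .
\end{equation}

Now fix a coordinate $i$ and drop it from the notation. Let $\bar S_b=S_{\min I_b}$ be the true process at the start of block $b$, and let $\bar S_{n+1}=S_{T+1}$. For $t\in I_b$ put $e_t=\partial_if_t(x_t)-G(x_t)-\bar S_b(x_t)$. Since $\eta|I_b|\le2h$, \eqref{eq:gradient} implies
\begin{equation}\label{eq:e}
\avg_i\avg_t|e_t|\le2h\bar A+o(1).
\end{equation}

In the next two displays all functions are evaluated at $x_t$, and $b=b(t)$. From $s_t=\sgn(G+\bar S_b+e_t)$ we get $s_t(G+\bar S_b)\ge|G+\bar S_b|-2|e_t|$. This and the convexity of $H$ give
\begin{align*}
s_t(\bar S_b-S_b^\circ)&\ge|G+\bar S_b|-|G+S_b^\circ|+\big(|\hat R_t|-s_t\hat R_t\big)-2|e_t|,\\
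\psi(R_b)(\bar S_b-S_b^\circ)&\le H(G^\circ+\bar S_b)-H(G^\circ+S_b^\circ).
\end{align*}
We subtract, multiply by $\alpha_t$ and average over $t$. Since $\bar S_b,S_b^\circ\in\gS$,
\begin{equation}\label{eq:dissipation}
\avg_t\alpha_t\big(|\hat R_t|-s_t\hat R_t\big)\le\avg_t\alpha_t\big(s_t-\psi(R_b)\big)(\bar S_b-S_b^\circ)+\frac2n\sum_{b=1}^nZ_b+2\avg_t|e_t| .
\end{equation}

It remains to bound the first term on the right. The difference $U_b=\bar S_b-S_b^\circ$ satisfies $U_1=0$ and
\[
U_{b+1}=U_b-\eta\sum_{t\in I_b}\alpha_t\big(s_t-\psi(R_b(x_t))\big)A(\cdot,x_t).
\]
Therefore
\[
\norm{U_{b+1}}_A^2\le\norm{U_b}_A^2-2\eta\sum_{t\in I_b}\alpha_t\big(s_t-\psi(R_b(x_t))\big)U_b(x_t)+16h^2\bar A .
\]
Summing over $b$ and using $\eta T=nh=\tau$ shows that this term is at most $8h\bar A$.

Finally we average \eqref{eq:dissipation} over $i$ and apply \eqref{eq:ulln}, \eqref{eq:Z} and \eqref{eq:e}. Both $h$ and $1/\tau$ are at most $\sigma^{p+1}$, so the claim holds with
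\[
X=C\sigma^{p+1}+C\sigma\,\big(\log^{(k+1)/2}\tau\big)\,\frac1n\sum_b\sqrt{\chi_b}.
\]
The bound on $\E X$ follows from \eqref{eq:chi}.
\end{proof}

\subsection{A Quartic Form Detects the Label}

Let $\zeta_t$ be the fraction of background coordinates with $s_{t,i}\ne\sgn\hat R_{t,i}$. We split these coordinates according to whether $|\hat R_{t,i}|\le w$. By \eqref{eq:ulln}, $\zeta_t\le w/\sigma+\mathcal D_t/(2w)+o(1)$ uniformly in $w>0$. Hence $\zeta_t\le\sqrt{2\mathcal D_t/\sigma}+o(1)$.

Let $\Upsilon$ be the $N\times D$ matrix with columns $\gamma_i/\sqrt D$. Since $\Upsilon\Upsilon^\top\to I_N$, we have $\norm\Upsilon_2=1+o(1)$. The vector $D^{-1/2}(\sgn\hat R_{t,i})_i$ is at distance $2\sqrt{\zeta_t}$ from $u_t$. So \eqref{eq:ulln} gives
\[
\Upsilon u_t=\hat\theta_t\Phi(x_t)+\beta_t,\qquad\norm{\beta_t}\le2\sqrt{\zeta_t}+o(1).
\]
Jensen's inequality, with Lemmas~\ref{lem:nogap} and~\ref{lem:tracking}, now yields
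\begin{equation}\label{eq:signal}
\avg_t\alpha_t\hat\theta_t^3\ge c\sigma^3\bar\alpha,\qquad
\avg_t\alpha_t\norm{\beta_t}^3\le C(X/\sigma)^{3/4}+o(1).
\end{equation}

Define the tensor $P=\int v\otimes\Phi(v)^{\otimes3}\,d\mu(v)$ and the quartic form
\[
F(x,u)=\idot{P,\ x\otimes(\Upsilon u)^{\otimes3}}=\int(x\cdot v)\,\idot{\Phi(v),\Upsilon u}^3\,d\mu(v).
\]
By \eqref{eq:moments}, $\norm P^2=\iint(v\cdot v')\rho(v\cdot v')^3\,d\mu\,d\mu\le C\sigma^{2p}$. Therefore
\begin{equation}\label{eq:upper}
\avg_t\alpha_tF(x_t,u_t)\le\norm P\norm\Upsilon_2^3\norm Q\le C\sigma^p\norm Q+o(1).
\end{equation}

For the lower bound we use that
\[
r(a+b)^3\ge ra^3/8-2|b|^3\qquad\text{whenever }|r|\le1\text{ and }ra\ge0 .
\]
By symmetry it suffices to check this for $r,a\ge0$. If $|b|\le a/2$, then $(a+b)^3\ge a^3/8$. Otherwise $(a+b)^3\ge-|b|^3\ge a^3/8-2|b|^3$.

We apply this with $r=x_t\cdot v$, $a=\hat\theta_t\rho(x_t\cdot v)$ and $b=\idot{\Phi(v),\beta_t}$, and integrate over $v$. Since $|b|^3\le\norm{\beta_t}b^2$, \eqref{eq:moments} gives
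\[
F(x_t,u_t)\ge\sigma^{2p}\big(c\,\hat\theta_t^3-C\norm{\beta_t}^3\big).
\]
Together with \eqref{eq:signal} and \eqref{eq:upper}, this shows
\[
\bar\alpha-C\sigma^{-p-3}\norm Q\le C(X/\sigma^5)^{3/4}+o(1).
\]
The positive part of the left side is at most $1$, so the $o(1)$ term contributes nothing to its limiting expectation. By Jensen's inequality and Lemma~\ref{lem:tracking}, $\E(X/\sigma^5)^{3/4}\le C\sigma^{3(p-4)/4}\log^k\tau$. This proves Lemma~\ref{lem:quartic}.\qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

We condition on the data. The bounds below hold with probability tending to one, uniformly over the data and the weights. The notation $O(\cdot)$ may hide a dependence on $\tau$. We use standard Gaussian and Bernstein bounds \citep{vershynin2018}. Write $W=W_1$, with rows $w_j$, and $a=a_1$. Recall the set $\mathcal Z$ from \eqref{eq:candidates}. It contains every $z_t$, and its elements have norm at most $1+\epsilon$.

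\textbf{Bounds at initialization.} We have
\[
\norm W_2\le2\sqrt m,\qquad\norm a\le2,\qquad\norm a_\infty=O\big(\sqrt{(\log m)/m}\big),\qquad\max_j\norm{w_j}=O\big(\sqrt{d+\log m}\big).
\]
For a standard Gaussian vector $w$, $x\in\gM$ and $i>k$, the arc-cosine formulas and Gaussian integration by parts in $w_i$ give
\[
\E\,\phi(w\cdot z)\phi(w\cdot z')=K(z,z'),\qquad
\E\,\phi(w\cdot z)\phi'(w\cdot x)\,w_i=z_i\,\sP\{w\cdot z>0,\ w\cdot x>0\}=z_i\,\kappa'(\cos\angle(x,z)).
\]
The variables $\phi(w\cdot z)\phi(w\cdot z')$ and $\phi(w\cdot z)\phi'(w\cdot x)(w\cdot v)$, for a unit vector $v$, have bounded sub-exponential norm. We apply Bernstein's inequality and take a union bound over $z,z'\in\mathcal Z$, $t\le T$ and $v$ in a $\frac12$-net of the unit sphere. There are $e^{O(d)}$ choices, so
\begin{align}
\frac1m\sum_j\phi(w_j\cdot z)\phi(w_j\cdot z')&=K(z,z')+O(\sqrt{d/m}),\label{eq:conc1}\\
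\frac1m\sum_j\phi(w_j\cdot z)\phi'(w_j\cdot x_t)\,w_j^{\rm bg}&=\kappa'(\cos\angle(x_t,z))\,z^{\rm bg}+O(\sqrt{d/m}).\label{eq:conc2}
\end{align}
Here ``bg'' denotes the background coordinates, and vector errors are in Euclidean norm.

\textbf{Movement of the weights.} The learning rates sum to $T\lambda=\tau\sqrt d/m$. By induction on $t$ in \eqref{eq:sgd}, we have $\norm{W_t}_2\le3\sqrt m$, $\norm{a_t}\le3$, $\norm{a_t-a}=O(\sqrt{d/m})$, and
\begin{equation}\label{eq:move}
\norm{W_t-W}_F=O(d^{3/2}/m),\qquad
a_t-a=\lambda\sum_{r<t}\alpha_ry_r\phi(Wz_r)+O(d^2/m^2).
\end{equation}

\textbf{Values.} By \eqref{eq:conc1} and \eqref{eq:move}, $f_t(z_t)=f_1(z_t)+\sqrt d\,\Delta_t(z_t)+o(1)$. Given $W$, each $f_1(z)$ with $z\in\mathcal Z$ is a centered Gaussian of variance at most $4(1+\epsilon)^2$. A union bound gives $\max_{\mathcal Z}|f_1|\le C\sqrt d$, with $C$ independent of $\tau$. This proves \eqref{eq:value}.

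\textbf{Gradients.} We have $\nabla f_t(x_t)=W_t^\top(a_t\odot\phi'(W_tx_t))$. Replacing the outer $W_t$ by $W$ costs $o(1)$.

Neuron $j$ changes its activation at $x_t$ only if $|w_j\cdot x_t|\le d/m$ or its weight has moved by more than $d/m$. The number of neurons of the first kind is binomial with mean at most $d$. By the Chernoff bound it is at most $6d$ for all $t\le T\le2^d$ simultaneously. By \eqref{eq:move} there are $O(d)$ neurons of the second kind. Replacing $\phi'(W_tx_t)$ by $\phi'(Wx_t)$ therefore costs
\[
O(d)\,\norm{a_t}_\infty\max_j\norm{w_j}=O\big(d(d+\log m)/\sqrt m\big)=O(1).
\]
Using \eqref{eq:move} and \eqref{eq:conc2}, we conclude that
\[
\nabla^{\rm bg}f_t(x_t)=\nabla^{\rm bg}f_1(x_t)+\eta\sqrt d\sum_{r<t}\alpha_ry_r\,\kappa'(\cos\angle(x_t,z_r))\,z_r^{\rm bg}+O(1).
\]
Since $z_{r,i}=-\epsilon y_rs_{r,i}/\sqrt d$ and $\cos\angle(x_t,z_r)=x_t\cdot x_r/\sqrt{1+\epsilon^2}+o(1)$, coordinate $i$ of the middle term is $S_{t,i}(x_t)+o(1)$, uniformly in $i$. The remainder has Euclidean norm $O(1)$, so its average absolute coordinate is $o(1)$.

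\textbf{The initial gradient.} Condition further on $a$ and the first $k$ columns of $W$. The vectors $(\partial_if_1(x_t))_{t\le T}$, for $i>k$, are then i.i.d.\ centered Gaussians with covariance matrix
\[
\hat B_{tt'}=\sum_ja_j^2\,\phi'(w_j\cdot x_t)\,\phi'(w_j\cdot x_{t'}).
\]
Given the data alone, $\hat B_{tt'}$ has mean $B_{tt'}=\Gamma(x_t\cdot x_{t'})$ and variance at most $3/m$. On an enlarged space we write the vectors as $\hat B^{1/2}\xi_i$, where the $\xi_i$ are i.i.d.\ standard Gaussian vectors independent of the conditioning. We set $(G_i(x_t))_t=B^{1/2}\xi_i$ and extend these values to i.i.d.\ fields on $\gM$ with covariance $\Gamma$. The fields can be taken continuous by (P) and Kolmogorov's criterion.

The inequality of \citet{powers1970} bounds $\lVert\hat B^{1/2}-B^{1/2}\rVert_F^2$ by the trace norm of $\hat B-B$, which is at most $\sqrt T\,\lVert\hat B-B\rVert_F$. Hence
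\[
\E\avg_t\avg_i|\partial_if_1(x_t)-G_i(x_t)|^2=\frac1T\,\E\lVert\hat B^{1/2}-B^{1/2}\rVert_F^2\le\sqrt{3T/m}\to0 .
\]
This proves \eqref{eq:gradient}.\qed

\end{document}
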